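# Maximal order and efficiency of Newton-type multipoint methods in Banach space: reduction to finite dimension and computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic methods for $F(x)=0$ in a real Banach space. They evaluate $F$ and $F'$ at the current point, and then make finitely many evaluations of $F$ or its derivatives, of prescribed orders, at adaptively chosen points. The operator has Hölder smoothness $s\le\infty$, larger than the derivative orders used. We prove that the maximal order of such methods is the exponent of an explicit game with finitely many moves in Euclidean space. It depends on the Banach space only through its dimension, and it is constant once the dimension reaches the number of evaluations. It is attained up to a logarithmic factor and is a piecewise rational function of $s$. For rational or infinite $s$ it is a rational number that an algorithm computes. For arbitrary positive costs of $F,F',\dots,F^{(K)}$, we prove that unlimited memory does not raise the supremum of the efficiency index. For rational data this supremum is computable to any accuracy.

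**Mathematics Subject Classification (2010):** 65J15, 65H10, 65Y20, 47J25, 03C64.

**Keywords:** Multipoint method, Banach space, maximal order, efficiency index, methods with memory.

## 1. Introduction

Let $F$ be a differentiable operator between real Banach spaces $\mathbb X$ and $\mathbb Y$. We are concerned with the approximation of a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

at which $F'(x^*)$ is invertible. The two spaces are then isomorphic, so we take $\mathbb Y=\mathbb X\ne\{0\}$.

Argyros, Behl, González and Motsa [1] studied the combined method

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=\phi(x_n,F(x_n),F'(x_n),F'(y_n)),\\
x_{n+1}&=z_n-\beta\,[(\beta-\alpha)F'(x_n)+\alpha F'(y_n)]^{-1}F(z_n),
\end{aligned}\tag{1.2}
$$

where the rule $\phi$ is left free. They obtained a ball of convergence in Banach space from conditions on $F'$ alone. The order eight that they quote comes from earlier Taylor expansions of smooth scalar functions.

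Since $\phi$ is free, (1.2) mainly describes a sequence of evaluations: $F,F',F',F$. What is the best order that a given sequence allows? How does it depend on the smoothness of $F$ and on the space? Can it be computed at all? As a motivating example, Section 3 shows that the best order for $F,F',F',F$ is

$$\min\{s^2,\ s+2,\ 6\}$$

for operators of smoothness $s$ in every space of dimension at least two. For smooth functions on the line it is $7$.

Kung and Traub [9] constructed scalar methods of order $2^{n-1}$ with $n$ evaluations and conjectured that this is maximal. Woźniakowski [16] proved the conjecture for Hermitian information, and Colbrook [5] recently proved it in general. Castro Marín [4] obtained the corresponding upper bound for systems, with a refinement for paired evaluations. These bounds need not be attained for a given sequence, space or smoothness. Particular sequences have been treated individually, for instance by Brent [2]. Woźniakowski [15] characterized the maximal order for operator equations once the rules for choosing the nodes are given. Bounds for scalar methods with memory appear in [3, 14].

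In the present study we optimize over all rules, for every sequence that starts with $F(x),F'(x)$, in every real Banach space. Theorem 2.3 reduces the problem to a game whose dimension is at most the number of evaluations. It follows that the maximal order is rational and computable when $s$ is rational or infinite. Theorem 2.4 treats the efficiency index for arbitrary positive costs and shows that memory does not raise its supremum. Only evaluations are charged, and the general answer is an algorithm rather than a closed formula.

Several ideas are taken from earlier work. The use of an operator that interpolates the data comes from [15]. Perturbations that move the root while preserving earlier answers, and their assembly into one counterexample, are used in [3, 5]. The embedding of a problem into a larger space is as in [4].

Section 2 contains the convergence analysis, and Section 3 the examples.

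## 2. Local convergence

We first define the methods and some scalar functions. The open ball with center $x$ and radius $\rho$ is denoted by $U(x,\rho)$.

For $1<s<\infty$, let $k$ be the largest integer smaller than $s$, and put $\gamma=\min\{1,s-1\}$. Let $\|g\|_s$ be the maximum of the numbers $\sup\|g^{(j)}\|$, $0\le j\le k$, and the Hölder constant of $g^{(k)}$ with exponent $s-k$. A *problem of smoothness $s$* is an operator $F$ with a zero $x^*$ such that $F'(x^*)$ is invertible and $\|F\|_s<\infty$ on a neighborhood of $x^*$. Thus $s=2$ means that $F'$ is Lipschitz. Smoothness $\infty$ means every finite smoothness.

A *plan* is a finite nonempty set $W$ of words $(m_1,\dots,m_n)$ of nonnegative integers that contains all prefixes of its words. A plan can prescribe one sequence of derivative orders, or merely a budget. Put

$$N=\max_W n,\qquad s_0=2+\max_W\sum_{i}(m_i+1). \tag{2.1}$$

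We always assume that $s>K$, where $K\ge1$ is an integer that bounds all letters in $W$.

A *method with plan $W$* starts from $x$ and evaluates $F(x)$ and $F'(x)$. It then successively chooses nodes $t_i$ and orders $m_i$ and receives $F^{(m_i)}(t_i)$. It stops with $(m_1,\dots,m_n)\in W$ and returns a point $\Psi_F(x)$. Each choice is an arbitrary function of $x$ and the earlier answers. The method has *order at least $p$* if, for every problem of smoothness $s$, it is defined for $x$ near $x^*$ and

$$\|\Psi_F(x)-x^*\|=O(\|x-x^*\|^q)\quad\text{for all }q<p .$$

The constants may depend on $F$ and $q$. The supremum of these orders over all methods is denoted by $p(W,s,\mathbb X)$.

Let now $s$ be finite and let $H$ be a Euclidean space with norm $|\cdot|$. A *field* on a finite set $Z\subset H$ is a family of real polynomials $(Q_a)_{a\in Z}$ of degree at most $k$ such that

$$\|Q_a^{(j)}(a)\|\le1,\qquad \|(Q_a-Q_{a'})^{(j)}(a)\|\le|a-a'|^{s-j}\tag{2.2}$$

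for $a,a'\in Z$ and $0\le j\le k$. The norms are operator norms.

A *position* consists of a point $\xi\in H$ and a list $\Lambda=((\tau_i,m_i))_{i\le n}$ with $|\tau_i|\le1$ and $(m_1,\dots,m_n)\in W$. Define

$$r(\Lambda,\xi)=\max Q_\xi(\xi),\tag{2.3}$$

where the maximum is over the fields on $\{0,\tau_1,\dots,\tau_n,\xi\}$ with

$$Q_0(0)=0,\qquad Q_0'(0)=0,\qquad Q_{\tau_i}^{(m_i)}(\tau_i)=0\quad(i\le n).$$

By backward induction, define

$$V(\Lambda,\xi)=\min\Big\{r(\Lambda,\xi),\ \inf_{(\tau,m)}\ \sup_{|\xi'-\xi|\le r(\Lambda,\xi)}V\big((\Lambda,(\tau,m)),\xi'\big)\Big\}.\tag{2.4}$$

The infimum is over the pairs that extend $\Lambda$ to an allowed list, and it is $+\infty$ if there are none. In this game the first player either stops and pays $r$, or chooses a node. In the latter case the opponent moves $\xi$ by at most $r$. Since $V$ is invariant under linear isometries, we may put

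$$\Gamma(e)=V(\emptyset,\xi),\qquad |\xi|=e.$$

We shall use the following known results.

**(T)** If $\|g\|_s\le1$ on a convex open set containing $Z$, then the Taylor polynomials of $g$ form a field. This is Taylor's theorem.

**(W)** Every field consists of the Taylor polynomials of some $g\in C^\infty(H)$ with $\|g\|_s\le C(s,\dim H)$. This is Whitney's extension theorem [12, Ch. VI, Theorem 4]. The extension is $C^\infty$ off $Z$ and equals $Q_a$ near each isolated point $a$.

**(K)** Given points $a_0,\dots,a_D$, the Kergin interpolant of a smooth function $g$ is the polynomial

$$\sum_{j=0}^D\int_{\Sigma_j}g^{(j)}\Big(\sum_{i=0}^j\sigma_ia_i\Big)(t-a_0,\dots,t-a_{j-1})\,d\sigma,$$

where $\Sigma_j$ is the standard simplex, of volume $1/j!$. At a point repeated $m+1$ times, it has the same derivatives as $g$ up to order $m$ [8, 10].

**(O)** A positive function definable in $(\mathbb R,+,\cdot,<,t\mapsto t^s)$ is asymptotic at $0^+$ to $ce^p$, with $c>0$ and $p$ in the field $\mathbb Q(s)$ [11]. A function on an interval that is definable in $(\mathbb R,+,\cdot,<,\exp)$ is analytic outside a finite set [7]. Here "definable" means that the graph is described by a first-order formula.

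**Lemma 2.1.** *Let $K<s<\infty$.*

*(a) If $|\xi|\le1$, then $r(\Lambda,\xi)\le2|\xi|^{1+\gamma}$. At any position, $r>0$ implies $V>0$.*

*(b) For $d=\dim H$ there is a number $\pi=\pi(W,s,d)\in\mathbb Q(s)$ such that $\Gamma(e)/e^{\pi}$ has a finite positive limit as $e\to0^+$. Moreover,*

$$1+\gamma\le\pi\le s^{N+1}.\tag{2.5}$$

*(c) Let $H\subset H'$ and $\dim H\ge N+2$. For positions and moves $(\tau,m)$ in $H$, the quantities $r$, $V$ and the inner supremum in (2.4) are the same in $H$ and in $H'$.*

*Proof.* (a) By (2.2),

$$|Q_\xi(\xi)|\le|Q_0(\xi)|+|\xi|^s\le2|\xi|^{1+\gamma}.$$

Taking $Q_\xi$ constant and the other polynomials zero gives

$$r(\Lambda,\xi)\ge\min\{1,\operatorname{dist}(\xi,\{0,\tau_1,\dots,\tau_n\})\}^s .$$

A closed ball of radius $r$ contains a point at distance at least $r/(N+1)$ from any $N+1$ given points: one of $N+2$ equally spaced points on a diameter will do. Hence the opponent can always pass from radius $r$ to a radius at least $(r/(N+1))^s$. Since $r\le1$, it follows that $V\ge c\,r^{s^N}$ with $c>0$.

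(b) The preceding estimates give $c\,e^{s^{N+1}}\le\Gamma(e)\le2e^{1+\gamma}$ for $e\le1$. Formulas (2.2)–(2.4) involve finitely many real variables and quantifiers, so (O) applies.

(c) A field can be restricted from $H'$ to $H$, or composed with the orthogonal projection onto $H$. Both operations preserve the constraints, so $r$ is unchanged.

If a move is still possible, the nodes and $\xi$ span at most $N$ dimensions. An isometry fixing them takes any given $\tau\in H'$ into $H$. For $\tau\in H$, an isometry fixing them and $\tau$ takes any given $\xi'\in H'$ into $H$. Backward induction in (2.4) completes the proof. □

The next lemma turns the opponent's moves into an operator.

**Lemma 2.2.** *Let $K<s<\infty$ and $p=\pi(W,s,d)$. There are constants $c\in(0,\frac16]$ and $C$, depending only on $W,s,d$, with the following property. Let $F_0\in C^\infty(\mathbb R^d,\mathbb R^d)$ satisfy $\|F_0'-I\|\le\frac14$ and $F_0(\zeta)=0$. Let $\rho,\kappa\in(0,1]$ and $x\in\mathbb R^d$ satisfy*

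$$C\kappa^\gamma\rho^{-s}\le\tfrac14,\qquad 0<h:=|x-\zeta|\le c\rho .$$

*Consider a deterministic procedure that makes evaluations whose orders form a word of $W$ and then returns a point. Then there is $F\in C^\infty(\mathbb R^d,\mathbb R^d)$ with a zero $\zeta'$ such that:*

*(i) $F-F_0$ has compact support in $U(x,\rho)$, vanishes at $x$ together with its first derivative, and satisfies $\|F-F_0\|_s\le C\kappa^\gamma\rho^{-s}$;*

*(ii) $h/2\le|\zeta'-x|\le2h$;*

*(iii) the nodes and the output of the procedure applied to $F$ are at distance at least $c(\kappa h)^p$ from $\zeta'$.*

*If $s\ge s_0$, the same holds with $p=\pi(W,s_0,d)$.*

*Proof.* We play the game in the variable $\tau=\kappa(t-x)$, starting at $\xi_0=\kappa(\zeta-x)$. Put $e=\kappa h\le c$. If $c$ is small, Lemma 2.1(a) shows that $e/2\le|\xi_n|\le2e$ during any $N+1$ moves.

Suppose that $n$ evaluations have been answered in agreement with a smooth map $F_n$, and that the position is $(\Lambda_n,\xi_n)$. Suppose also that

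$$\|F_n'-I\|\le\tfrac12,\qquad F_n(x+\xi_n/\kappa)=0,\qquad V(\Lambda_n,\xi_n)\ge2^{-n}\Gamma(e).$$

Write $r=r(\Lambda_n,\xi_n)>0$. We choose $\xi_{n+1}$ with $|\xi_{n+1}-\xi_n|\le r$ as follows.

If the procedure asks for $(t,m)$, we append $(\kappa(t-x),m)$ to $\Lambda_n$ when $|t-x|<\rho$, and $(0,m)$ otherwise. By (2.4) we can choose $\xi_{n+1}$ with $V(\Lambda_{n+1},\xi_{n+1})\ge V(\Lambda_n,\xi_n)/2$.

If the procedure stops, we choose $\xi_{n+1}$ at distance at least $r/(N+1)$ from the images under $t\mapsto\kappa(t-x)$ of its nodes and its output.

In either case we must move the zero to $\zeta_{n+1}=x+\xi_{n+1}/\kappa$ without changing the first $n$ answers. Let $g$ be the extension (W) of a field attaining (2.3). Then $g(\xi_n)=r$ and $\|g'(\tau)\|=O(|\tau|^\gamma)$. For small $c$ this gives $g(\xi_{n+1})\ge r/2$.

Divide $\{\rho/2<|t-x|<\rho\}$ into $N+1$ open shells of equal width. One of them contains none of the first $n$ nodes. Let $\chi$ be a smooth radial cutoff that passes from $1$ to $0$ strictly inside this shell, with $\|\chi\|_s=O(\rho^{-s})$. Put

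$$u(t)=\chi(t)\,\kappa^{-1}g(\kappa(t-x)),\qquad F_{n+1}(t)=F_n(t)-\frac{u(t)}{u(\zeta_{n+1})}F_n(\zeta_{n+1}).\tag{2.6}$$

The cutoff is locally constant at the first $n$ nodes, so the first $n$ answers are unchanged. Also $u(x)=0$, $u'(x)=0$ and $F_{n+1}(\zeta_{n+1})=0$.

Since $g(0)=0$ and $g'(0)=0$, the function $\kappa^{-1}g(\kappa(t-x))$ has norm $\|\cdot\|_s=O(\kappa^\gamma)$ on $U(x,\rho)$. Hence $\|u\|_s\le C_1\kappa^\gamma\rho^{-s}$. Furthermore,

$$|F_n(\zeta_{n+1})|\le\frac{3r}{2\kappa},\qquad u(\zeta_{n+1})\ge\frac r{2\kappa},$$

so $\|F_{n+1}-F_n\|_s\le3C_1\kappa^\gamma\rho^{-s}$. With $C=3(N+1)C_1$ we retain $\|F_{n+1}'-I\|\le\frac12$. The new query, if there is one, is answered from $F_{n+1}$.

The last map satisfies (i) and (ii). It satisfies (iii) because the last radius is at least $2^{-N}\Gamma(e)$ and $\kappa\le1$.

For the final assertion, play the game of smoothness $s_0$. Replace $g$ by its Kergin interpolant at $0$ taken twice, each $\tau_i$ taken $m_i+1$ times, and $\xi_n$. These are at most $s_0+1$ points of the closed unit ball, and the derivatives of $g$ up to order $s_0$ are uniformly bounded. By (K), the interpolant has bounded degree and coefficients, satisfies the same constraints, and equals $r$ at $\xi_n$. The estimates for (2.6) therefore hold for every finite $s\ge s_0$. □

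We can now present the main result.

**Theorem 2.3.** *Let $W$ be a plan, let $K<s\le\infty$, and let $\mathbb X\neq\{0\}$ be a real Banach space. Put $d=\min\{\dim\mathbb X,N+2\}$. Let $p=\pi(W,s,d)$ if $s<\infty$, and $p=\pi(W,s_0,d)$ if $s=\infty$. Then*

$$p(W,s,\mathbb X)=p(W,s,\mathbb R^d)=p.\tag{2.7}$$

*More precisely, the following assertions hold.*

*(i) There is a method with plan $W$ such that, for every problem of smoothness $s$,*

$$\|\Psi_F(x)-x^*\|=O\big(e^p|\log e|^{p-1}\big),\qquad e=\|x-x^*\|\to0.$$

*(ii) For every method with plan $W$ there are a problem of smoothness $s$, defined on all of $\mathbb X$, and points $x_\nu\to x^*$, $x_\nu\ne x^*$, such that*

$$\|\Psi_F(x_\nu)-x^*\|/\|x_\nu-x^*\|^q\to\infty\quad\text{for every }q>p.$$

*(iii) The function $s\mapsto p$ is nondecreasing, and it is constant on $[s_0,\infty]$. After finitely many points are removed from $(K,\infty)$, it agrees on each remaining interval with a rational function with rational coefficients.*

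*(iv) If $s$ is rational or infinite, then $p$ is rational, and an algorithm computes it from $W$, $s$ and $d$.*

*Proof.* (i) We may suppose that $s$ is finite, since the method for $s_0$ also applies when $s=\infty$. Put $L=2^{2N+2}$ and $\delta=L^{-s-1}/4$.

Let $u_1,\dots,u_j$, $j\le2N+2$, be unit vectors in $\mathbb X$, each at distance $1$ from the span of its predecessors. If $t=\sum\lambda_iu_i$, then $|\lambda_j|\le\|t\|$, and inductively $|\lambda_i|\le2^{j-i}\|t\|$. Declaring these vectors orthonormal gives a Euclidean norm on their span with

$$L^{-1}|t|\le\|t\|\le L|t|.\tag{2.8}$$

By Riesz's lemma, such a basis can be extended to any larger finite-dimensional subspace.

Given $x$, put $\eta=\|F'(x)^{-1}F(x)\|$, which is comparable to $\|x-x^*\|$ near $x^*$. If $\eta=0$, return $x$. Otherwise set

$$\kappa=\frac1{|\log\eta|},\qquad G(t)=\kappa^{-1}F'(x)^{-1}F(x+\kappa t),\qquad b=G(0).$$

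An evaluation of $G^{(m)}$ requires one evaluation of $F^{(m)}$. Let $\mathcal G$ be the class of maps $\tilde G:U(0,2L)\to\mathbb X$ with

$$\tilde G(0)=b,\qquad \tilde G'(0)=I,\qquad\|\tilde G-b-I\|_s\le\delta .$$

On this ball $\|G-b-I\|_s=O(\kappa^\gamma)$. Thus $G\in\mathcal G$ and $\|b\|=\eta/\kappa\le\frac12$ for $x$ close to $x^*$. Every $\tilde G\in\mathcal G$ satisfies

$$\|\tilde G(t)-\tilde G(t')\|\ge\tfrac12\|t-t'\|.$$

By the contraction principle it has exactly one zero, whose norm lies between $\|b\|/2$ and $2\|b\|$. The zero of $G$ is $(x^*-x)/\kappa$.

After $n$ further evaluations, listed in $\Lambda_n$, the method selects some $G_n\in\mathcal G$ that agrees with all the answers. Let $\xi_n$ be its zero. Let $H_0$ be a $d$-dimensional subspace containing $\xi_0$, and let $H_{n+1}=H_n+\mathbb R\xi_{n+1}$. Equip these spaces with compatible Euclidean norms satisfying (2.8).

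If $V(\Lambda_n,\xi_n)=r(\Lambda_n,\xi_n)$, the method returns $x+\kappa\xi_n$. Otherwise $r>0$, and hence $V>0$. The method then chooses a move $(\tau,m)$ in $H_n$ whose inner supremum in (2.4) is at most $2V(\Lambda_n,\xi_n)$, and evaluates $G^{(m)}(\tau)$.

Suppose that $\tilde G\in\mathcal G$ agrees with the first $n$ answers and has zero $\tilde\xi$. Let $\ell\in\mathbb X^*$ have norm one. The restriction of $\ell\circ(\tilde G-G_n)$ to $H_n\cap U(0,2L)$ satisfies the vanishing conditions in (2.3). Its norm $\|\cdot\|_s$, taken with respect to the Euclidean structure, is at most $2\delta L^s$. By (T) and the Hahn–Banach theorem,

$$\|\tilde\xi-\xi_n\|\le2\|(\tilde G-G_n)(\xi_n)\|\le4\delta L^s\,r(\Lambda_n,\xi_n)=L^{-1}r(\Lambda_n,\xi_n).\tag{2.9}$$

For $\tilde G=G_{n+1}$, (2.8) and (2.9) show that $\xi_{n+1}$ is a legal move of the opponent. If $\dim\mathbb X\le N+2$, all $H_n$ equal $\mathbb X$. Otherwise Lemma 2.1(c) applies. In both cases $V$ at most doubles at each move. At the stopping time, (2.9) with $\tilde G=G$ gives

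$$\|\Psi_F(x)-x^*\|\le\kappa\,2^N\Gamma(|\xi_0|)=O\big(\kappa(\eta/\kappa)^p\big),$$

which proves (i).

(ii) Rules that are undefined for some data may be extended arbitrarily. First let $\mathbb X=\mathbb R^d$ and $s<\infty$. We construct $F$ in stages, starting from the identity. Call $U(\zeta,\rho)$ *free* if $\zeta$ is the zero of the current map and $U(\zeta,2\rho)$ contains no starting point, node or output recorded so far.

At stage $\nu\ge1$, shrink the current free ball so that $\rho\le1/\nu$. Choose $\kappa$ with $C\kappa^\gamma\rho^{-s}\le2^{-\nu-2}$. Then choose $h\le c\rho$ so small that

$$c(\kappa h)^p\ge2(3h)^{p+1/\nu}.$$

Take $x_\nu$ with $|x_\nu-\zeta|=h$. Give the method the value and the derivative of the current map at $x_\nu$, and apply Lemma 2.2 to the rest of its run. With

$$\rho'=\min\{h/4,\ c(\kappa h)^p/2\},$$

the ball $U(\zeta',\rho')$ is free and lies in $U(\zeta,\rho)$.

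The norms of the corrections sum to at most $\frac14$. Hence the maps converge to an operator $F$ with $\|F-I\|_s\le\frac14$. Its zero $x^*$ lies in the closures of all the free balls. Each correction vanishes near all earlier nodes and starting points, so every recorded run is also a run on $F$. At stage $\nu$ we therefore have

$$0<|x_\nu-x^*|\le3h,\qquad|\Psi_F(x_\nu)-x^*|\ge(3h)^{p+1/\nu},$$

as required.

If $s=\infty$, use the last assertion of Lemma 2.2 at stage $\nu$, with smoothness $s_0+\nu$. The limit is then $C^\infty$.

In general, write $\mathbb X=\mathbb R^d\oplus\mathbb X_1$ with a closed complement $\mathbb X_1$, and consider the operators

$$F(t,t_1)=(f(t),t_1).\tag{2.10}$$

An evaluation of $F^{(m)}$ can be simulated by one of $f^{(m)}$. Projecting the output gives a method on $\mathbb R^d$ whose error is at most a constant times the original error. This proves (ii), and (2.7) follows.

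(iii) The class of problems shrinks as $s$ grows, so $p$ is nondecreasing. By (2.7), its values at $s_0$ and $\infty$ agree.

On each interval $k<s\le k+1$, the function $\Gamma$ is definable jointly in $(s,e)$ with the help of $\exp$. So is

$$p(s)=\lim_{e\to0^+}\frac{\log\Gamma(e)}{\log e}.$$

By (O), $p$ is analytic outside a finite set. For each $s$ we have $p(s)\in\mathbb Q(s)$, and there are only countably many rational functions over $\mathbb Q$. On an interval of analyticity, $p$ therefore agrees with one of them at uncountably many points, and hence everywhere.

(iv) We may replace $s=\infty$ by $s_0$. For rational $s$, Lemma 2.1(b) shows that $p$ is rational, and (2.2)–(2.4) describe $\Gamma$ by a formula in the language of ordered fields. For rational $q$, the sentence

$$\exists c>0\ \ \exists e_0>0\ \ \forall e\in(0,e_0):\quad ce^q\le\Gamma(e)\le e^q/c$$

is true exactly when $q=p$. It is decidable by Tarski's theorem [13]. Testing the rationals one after another finds $p$. □

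Next we take costs into account. Fix $K\ge1$ and let an evaluation of $F^{(j)}$ cost $\omega_j>0$, $0\le j\le K$. Put $\omega=\max\omega_j$. Let $W_T$ be the plan of all words in $0,\dots,K$ of total cost at most $T$, and define

$$P(T)=p(W_T,s,\mathbb X),\qquad E=\sup_{T\ge0}P(T)^{1/(T+\omega_0+\omega_1)}.$$

Thus $E$ is the supremum of the efficiency indices of our methods.

A *process* starts from a point $x_0$ and makes an infinite sequence of evaluations of orders at most $K$. Its $n$th evaluation is followed by an approximation $x_n$, and $T_n$ denotes the cost spent so far. All choices are arbitrary functions of the entire history. It need not start with $F(x_0),F'(x_0)$.

A process has *efficiency at least $\theta$* if, for every problem of smoothness $s$, every $x_0$ close enough to $x^*$ and every $\sigma\in(1,\theta)$,

$$\|x_n-x^*\|\le\exp(-\sigma^{T_n})\quad\text{for all large }n .$$

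Let $E^*$ be the supremum of these efficiencies. Iterating the method of Theorem 2.3(i) shows that $E\le E^*$.

**Theorem 2.4.** *Let $K<s\le\infty$ and let $\mathbb X\ne\{0\}$ be a real Banach space. Then $E^*=E$, and*

$$\Big|\log E-\frac{\log P(T)}T\Big|\le C\,\frac{\log T}T\qquad\text{for }T\ge2+2\omega,\tag{2.11}$$

*where $C$ depends only on $s$ and the costs. If the costs are rational and $s$ is rational or infinite, an algorithm computes $E$ to any prescribed accuracy from these data and $\dim\mathbb X\in\mathbb N\cup\{\infty\}$.*

*Proof.* Put $\psi(T)=T^{-1}\log P(T)$. All $O$-constants in this proof can be computed from $s$ and the costs, and they do not depend on $\mathbb X$.

For $W_T$, both numbers in (2.1) are $O(T)$. By (2.5) and Theorem 2.3, $\psi(T)=O(\log T)$. Consequently

$$\log E^*\ge\log E\ge\psi(T)-O(T^{-1}\log T).$$

It remains to prove

$$\log E^*\le\psi(T)+O(T^{-1}\log T).\tag{2.12}$$

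Indeed, letting $T\to\infty$ then gives $E=E^*$, and computability follows from (2.11) and Theorem 2.3(iv).

For the given $T$, replace $\mathbb X$ by $\mathbb R^d$, with $d$ as in Theorem 2.3 for the plan $W_T$. This preserves $P(T)$ and, by (2.10), does not decrease $E^*$. So we may assume that $\mathbb X=\mathbb R^d$. For finite $s'>K$ put

$$A(s')=2+\frac{s'+1}{\min\{1,s'-1\}} .$$

*Claim.* Let $\sigma>1$. Put $s_\nu=s$ if $s$ is finite, and $s_\nu=K+\nu$ otherwise. Suppose that for every $\nu\ge1$ there is $S_\nu>\omega$ with

$$B_\nu:=A(s_\nu)\,\pi(W_{S_\nu},s_\nu,d)<\sigma^{S_\nu-\omega}.\tag{2.13}$$

Then $E^*\le\sigma$.

To prove the claim, fix a process. We construct one operator and countably many runs, devoting infinitely many stages to each run. As before, we start from the identity and maintain nested free balls. A run first visited at stage $\nu$ receives a starting point at a positive distance less than $1/\nu$ from the current zero. We shrink the ball so that it remains free.

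At stage $\nu$ we continue the chosen run in blocks. A block ends just before its cost would exceed $S_\nu$, and its output is the current approximation. Its cost is more than $S_\nu-\omega$.

Write $p=\pi(W_{S_\nu},s_\nu,d)$, $B=B_\nu$ and $\gamma=\min\{1,s_\nu-1\}$. Given a sufficiently small free ball $U(\zeta,\rho)$, apply Lemma 2.2 to the next block with

$$h=c\rho,\qquad\kappa=\rho^{(s_\nu+1)/\gamma}.$$

The correction has norm $\|\cdot\|_{s_\nu}\le C\rho$. The new nodes and the output are at distance at least

$$c^{1+p}\rho^{B-p}\ge2\rho^B$$

from the new zero $\zeta'$, and $|\zeta'-\zeta|\le\rho/2$. Thus $U(\zeta',\rho^B)$ is free and lies in $U(\zeta,\rho)$.

Begin the stage with $\rho$ so small that these estimates hold and $C\sum_{i\ge0}\rho^{B^i}\le2^{-\nu-2}$. After $M$ blocks the free radius is $\rho^{B^M}$, and the run has cost $T_n\ge M(S_\nu-\omega)$. By (2.13), for large $M$,

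$$\rho^{B^M}>\exp(-\sigma^{T_n}).$$

We end the stage at such an $M$.

The corrections converge in $\|\cdot\|_s$, or in every such norm if $s=\infty$. The limit is a problem of smoothness $s$ that reproduces all the answers. Its zero $x^*$ lies in the closures of all the free balls, and the starting points tend to $x^*$. In every run, $|x_n-x^*|>\exp(-\sigma^{T_n})$ for infinitely many $n$. This proves the claim.

For finite $s$, the claim with $S_\nu=T$ gives

$$\log E^*\le\frac{\log A(s)+\log P(T)}{T-\omega},\tag{2.14}$$

and (2.12) follows.

Let $s=\infty$. Since $\pi(W_S,s_\nu,d)\le P(S)$, the claim gives

$$\log E^*\le\liminf_{S\to\infty}\psi(S).$$

Let $s'=O(T^2)$ be the number $s_0$ of the plan $W_{T^2}$. The order $P(T^2)$ is attained already at smoothness $s'$. Applying $E\le E^*$ and (2.14) at that smoothness, we obtain

$$\frac{\log P(T^2)}{T^2+\omega_0+\omega_1}\le\frac{\log(s'+3)+\log P(T)}{T-\omega}.$$

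Hence $\psi(T^2)\le\psi(T)+O(T^{-1}\log T)$. Summing along $T,T^2,T^4,\dots$ proves (2.12). □

**Remark 2.5.** (a) Let $s$ be finite, and suppose that a bound $\|F'(x^*)^{-1}F\|_s\le M$ on $U(x^*,R)$ is known. Then a small constant $\kappa$ can be used in the proof of Theorem 2.3(i). The logarithm disappears, and

$$\|\Psi_F(x)-x^*\|\le C\|x-x^*\|^p$$

holds on a ball of convergence. Its radius and $C$ depend only on $W,s,M,R$, and not on the Banach space.

(b) A method of order $p$ for systems in $\mathbb R^{N+2}$ implies the existence of a method with the same plan and order in every real Banach space. A scalar method does not, as Examples 3.2 and 3.3 show.

(c) The optimal method selects an interpolating operator, and we claim no bound on its arithmetic cost. The algorithm in Theorem 2.3(iv) is not claimed to be practical. Theorem 2.3 requires the initial evaluations $F(x),F'(x)$. Neither theorem covers randomized methods, and the supremum $E$ is not claimed to be attained.

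## 3. Examples and applications

The evaluations of (1.2) correspond to the plan $W=\{\emptyset,(1),(1,0)\}$. We denote the two nodes by $y$ and $z$, the positions of the zero by $\xi_0,\xi_1,\xi_2$, and the radii by $r_0,r_1,r_2$. Here $|\xi_0|=e\to0$. Upper bounds for the radii use (W), and lower bounds use (T). We write $\gtrsim$ for an inequality up to a positive constant.

A *plateau* of radius $\delta$ at $\xi$ is a function $\delta^s\chi(|t-\xi|/\delta)$, where $\chi$ is smooth, equals $1$ on $[0,\frac14]$ and vanishes near $[1,\infty)$. Choosing between two fixed profiles with disjoint transition intervals, we can make it locally constant at $y$. Its norm $\|\cdot\|_s$ is $O(1)$.

**Example 3.1.** For $1<s\le2$ we have $p(W,s,\mathbb X)=s^2$ in every real Banach space.

Indeed, choose $y=\xi_0$ and $z=\xi_1$. Then $r_0,r_1=O(e^s)$. The gradient of a function $g$ with $\|g\|_s=O(1)$ and $g'(y)=0$ is $O(e^{s(s-1)})$ between $z$ and $\xi_2$. So $r_2=O(e^{s^2})$.

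Conversely, for any $y$, a plateau of radius $e/2$ at $\xi_1$ gives $r_1\gtrsim e^s$. The opponent chooses $\xi_2$ at distance at least $r_1$ from $z$. A plateau of radius $r_1$ at $\xi_2$ then gives $r_2\gtrsim e^{s^2}$.

In particular, the maximal order is $4$ for a Lipschitz derivative. It is $9/4$ for the Hölder exponent $\frac12$ that occurs in [1, Example 3.1].

**Example 3.2.** If $\dim\mathbb X\ge2$ and $s\ge2$, then $p(W,s,\mathbb X)=\min\{s+2,6\}$.

Choose $y=\xi_0$ if $2\le s\le3$, and $y=2\xi_0/3$ if $3<s\le4$. Let $\|g\|_s=O(1)$ and

$$g(0)=0,\qquad g'(0)=g'(y)=0.\tag{3.1}$$

Apply the trapezoidal rule in the first case, and the Radau rule with nodes $0,\frac23$ in the second, to $\int_0^1g'(\tau\xi_0)\xi_0\,d\tau$. This gives $g(\xi_0)=O(e^s)$. In both cases $g'=O(e^2)$ within distance $O(e^2)$ of $\xi_0$. Hence $r_1=O(e^s)$, and the choice $z=\xi_1$ gives $r_2=O(e^{s+2})$. Monotonicity in $s$ covers $s>4$. An explicit sixth-order method of this kind for smooth systems appears in [6].

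For the converse we may take $s$ finite and, by (2.10), work in $\mathbb R^2$. We use a Wronskian estimate in the spirit of [5]. Let $g_0,g_1$ satisfy (3.1) and have $\|\cdot\|_s=O(1)$ on $U(0,2)$. Let $J$ be a segment with midpoint $\xi_1$ and length $2r_1$, and let $\partial$ be the derivative along $J$. Suppose that both functions are polynomials of degree at most $4$ on $J$. Then

$$V(\Lambda_1,\xi_1)\gtrsim|\Delta|,\qquad \Delta=(g_0\partial g_1-g_1\partial g_0)(\xi_1).\tag{3.2}$$

Indeed, $|g_i(\xi_1)|=O(r_1)$, so stopping costs $r_1\gtrsim|\Delta|$. Given $z$, rotate the pair $(g_0,g_1)$ so that $g_0(z)=0$. This leaves $\Delta$ unchanged, and

$$\max_J|g_0|\gtrsim|g_0(\xi_1)|+r_1|\partial g_0(\xi_1)|\gtrsim|\Delta|.$$

The opponent moves to a point where this maximum is attained, which proves (3.2).

Take orthonormal coordinates $(u,v)$ with $y=(\eta,0)$. The function $|t|^2$ shows that $r_0\gtrsim e^2$. So the opponent can choose $\xi_1=(u,v)$ with $|v|\gtrsim e^2$. Let $J$ be parallel to the $v$-axis. A plateau of radius $e/2$ at $\xi_1$, paired with $v^2$, gives $|\Delta|\gtrsim e^{s+2}$.

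Moreover, the three pairs

$$(v^2,\ v^3),\qquad(v^2,\ vu(u-\eta)),\qquad(u^2(2u-3\eta),\ v^2)$$

give, respectively,

$$|\Delta|=v^4,\qquad |\Delta|=v^2|u(u-\eta)|,\qquad |\Delta|=2u^2|v(2u-3\eta)|.$$

Now $\max\{|u|,|v|\}\gtrsim e$ and $\max\{|u-\eta|,|2u-3\eta|\}\ge|u|/4$. Hence one of the three values is $\gtrsim e^6$, which proves the assertion.

**Example 3.3.** For $\mathbb X=\mathbb R$ and $s\ge4$, the maximal order is $7$.

With $\xi_0=e$, choose $y=e+3e^2$ and $z=\xi_1<y$. Then $r_1=O(e^3)$. If $g$ satisfies (3.1) and $g(z)=0$, Rolle's theorem gives a third zero of $g'$, in $(0,z)$. Hence $g'=O(e^4)$ between $z$ and $\xi_2$, and $r_2=O(e^7)$.

Conversely, apply (3.2) to $u^2(2u-3y)$ and $u^2(u-y)^2$. At $u=\xi_1$ we get

$$\Delta=2u^4(u-y)(u-2y).$$

The opponent can make both $|u-y|$ and $|u-2y|$ at least a constant times $e^2$. One of them is $\gtrsim e$, so $|\Delta|\gtrsim e^7$.

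Thus no rule $\phi$ that uses only its displayed arguments makes (1.2) a method of order eight, in any real Banach space.

**Example 3.4.** Let $\mathbb X=\mathbb R$, $s=\infty$ and $\omega_0=\dots=\omega_K=1$. By [5, 9], $P(T)=2^{\lfloor T\rfloor+1}$, so Theorem 2.4 gives $E^*=2$. The bound $2$ per evaluation for methods with memory, proved for Hermitian information in [14], therefore holds when derivatives of bounded order are evaluated at arbitrary nodes.
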